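# Optimal Width of Learned Proximal Operators in High-Dimensional Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based solvers for covariance and precision matrix estimation replace a proximal step, which costs an eigendecomposition, by a neural network. The available guarantee treats this step as an arbitrary Lipschitz map of $p^2$ variables and gives error roughly $d^{-1/p^2}$ for one hidden layer of $d$ neurons. With a scalar step size, however, the step is a matrix function $X\mapsto f(X)$, and we ask how many neurons such a map needs. We show that the answer is governed by polynomial approximation of the scalar function $f$: competing with degree $k$ takes $(p+k)^{\Theta(\min\{p,k\})}$ neurons, outside the range $k=p^{1+o(1)}$. The upper bounds use ReLU units, while the lower bounds allow arbitrary continuous activations and unbounded weights. At constant Frobenius accuracy, the covariance step needs width $p^{\Theta(\sqrt p)}$ and the precision step needs width $p^{\Theta(\log p)}$. For fixed large $p$, the optimal rate for the covariance step is $d^{-\Theta(1/p)}$. We also find exact constants. If $k$ is even and $d=p^\kappa$ with $k+1<\kappa<k+2$, the optimal normalized error converges to the error of the best degree-$k$ polynomial approximation of $f$.

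## 1. Introduction

Penalized estimators of large covariance and precision matrices [1, 2] are commonly computed by splitting methods, whose most expensive step is a proximal operator acting on the eigenvalues of a $p\times p$ matrix. Learning-based optimization replaces such operators by trainable blocks [3, 4]. Tian, Yang, Lian, Zhang and Peng [5] recently applied this idea to both estimation problems, starting from the linearized alternating direction method of multipliers (LADMM). Using a theorem of Bach [6], they show that one hidden layer of $d$ ReLU neurons approximates the proximal operator on a spectral-norm ball with Frobenius error $O(d^{-1/p^2}\log d)$. Their argument uses only Lipschitz continuity.

For general Lipschitz functions of order $p^2$ variables, an exponent of order $1/p^2$ is unavoidable [7, 8]. Comparisons between shallow networks and polynomials are known for radial functions in fixed dimension [9], and for random-feature models, whose first layer is not optimized [10]. Exponential width lower bounds were obtained in [11, 12, 13], and recently on compact domains without restrictions on the weights [14, 15]. The targets in these lower bounds were constructed to separate depths.

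For matrix functions, deep networks have been constructed for the inverse [16] and the exponential [17]. Polynomial degree is known to give lower bounds for matrix functions in other models, namely entry queries [18] and matrix–vector products [19]. Those bounds limit the information that an algorithm obtains. A layer with $p^2$ neurons can already read the whole matrix, so they do not constrain wider networks.

These results leave open whether the proximal operators of matrix estimation are as hard as generic Lipschitz maps, and even whether polynomial width suffices. We show that the truth lies strictly between these possibilities, and we determine it up to a constant in the exponent outside one transitional range of accuracies. To our knowledge, matching width bounds were not previously known for these operators.

Sections 2 and 3 express the two proximal operators as matrix functions. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

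## 2. High-dimensional covariance matrix estimation

Let $\mathbb S^p$ be the space of real symmetric matrices, with $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, Frobenius norm $\|\cdot\|_F$ and spectral norm $\|\cdot\|_2$. We write $f(X)$ for the matrix obtained by applying $f$ to the eigenvalues of $X$. Thus $X_+$ is the projection of $X$ onto the positive semidefinite cone.

Let $S$ be the sample covariance and $\epsilon>0$ an eigenvalue floor. The estimator of [1] minimizes an $\ell_1$ penalty plus
$$F_{\rm cov}(Y)=\tfrac12\|Y-S\|_F^2+\mathcal I_{\{Y\succeq\epsilon I\}}(Y),$$
where $\mathcal I$ is the convex indicator function. The proximal operator of the penalty is entrywise soft-thresholding, which takes two ReLU units per entry. The other LADMM update, with step size $t>0$, evaluates
$$\operatorname{prox}_{tF}(X)=\arg\min_Y\Big\{F(Y)+\frac1{2t}\|Y-X\|_F^2\Big\}.$$
Completing the square gives
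$$\operatorname{prox}_{tF_{\rm cov}}(X)=\epsilon I+\frac{(X-X_0)_+}{1+t},\qquad X_0=(1+t)\epsilon I-tS. \tag{1}$$

## 3. High-dimensional precision matrix estimation

For the graphical Lasso [2], the corresponding function is
$$F_{\rm prec}(Y)=\operatorname{Tr}(SY)-\log\det Y+\mathcal I_{\{Y\succeq\epsilon I\}}(Y).$$
Its proximal operator is [5, Section 3]
$$\operatorname{prox}_{tF_{\rm prec}}(X)=h(X-X_0),\qquad X_0=tS,\qquad h(x)=\max\Big\{\frac{x+\sqrt{x^2+4t}}2,\ \epsilon\Big\}. \tag{2}$$
The floor is inactive for $x\ge\epsilon-t/\epsilon$. For small $\epsilon$, the scalar function in (2) is therefore analytic on the relevant interval, whereas the one in (1) has a kink.

## 4. Theoretical Properties

We first treat general matrix functions, then identify the exact error at polynomial width, and finally return to (1) and (2).

### 4.1. Approximation of matrix functions

A *network of width $d$* is a map
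$$\mathcal N(X)=B_0+\sum_{i=1}^d\sigma_i(\langle A_i,X\rangle)\,B_i,\qquad A_i,B_i\in\mathbb S^p,$$
where the $\sigma_i:\mathbb R\to\mathbb R$ are arbitrary continuous functions. It is a *ReLU network* if $\sigma_i(s)=(s-b_i)_+$ for all $i$. Taking the $B_i$ symmetric loses nothing, since symmetrizing the output cannot increase the error.

Let $\mathbb B_p=\{X\in\mathbb S^p:\|X\|_2\le1\}$. For $f\in C[-1,1]$, define
$$e_{p,d}(f)=\inf_{\mathcal N}\sup_{X\in\mathbb B_p}\frac{\|\mathcal N(X)-f(X)\|_F}{\sqrt p},\qquad E_k(f)=\min_{\deg q\le k}\ \max_{|x|\le1}|f(x)-q(x)|.$$
The infimum is over networks of width $d$. Restricting it to ReLU networks defines $e^+_{p,d}(f)\ge e_{p,d}(f)$.

**Theorem 4.1 (Upper bound).** *There is an absolute constant $C$ such that, for all $p\ge2$, $k,d\ge1$ and $f\in C[-1,1]$,*
$$e^+_{p,d}(f)\le E_k(f)+(p+k)^{C\min\{p,k\}}\,\frac{\|f\|_\infty}{\sqrt d}.$$

Lipschitz functions satisfy $E_k(f)=O(1/k)$. For fixed $p$, both proximal operators are therefore approximated at rate $d^{-c/p}$, with $c>0$ absolute. The gain over $d^{-1/p^2}$ comes from writing $f(X)$ as an integral over a sphere of dimension $2p-1$. Such formulas go back to Nelson [20]; see also [21]. We combine one with Barron's sampling method [22, 23].

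**Theorem 4.2 (Lower bound).** *For $a\ge1$ and $\gamma\in(0,1)$, there are $c,k_0,p_0>0$ with the following property. Let $p\ge p_0$ and $k\ge k_0$, with $k\le p^{1-\gamma}$ or $k\ge p^{1+\gamma}$. If $d\le(p+k)^{c\min\{p,k\}}$, then every 1-Lipschitz $f$ satisfies*
$$e_{p,d}(f)\ge\tfrac13E_k(f)-(p+k)^{-a}.$$

The proof shows that a smoothed network responds to a typical eigenvalue almost like a polynomial of degree $k$. It starts from the fact that derivative tensors of a network have rank at most $d$, whatever the weights. This is the principle of the partial derivative method [24]. Zhu and Ren [15] apply it to ridge sums through a trace–rank inequality that we also use. Dual measures for polynomial approximation play a role similar to the one in [18, 19].

The main difficulty is that smoothing in every direction erases the kink of $f$. We smooth strongly only on a block that does not interact with the tested eigenvalues. A restriction inequality (Lemma A.4) then shows that the derivatives cannot concentrate outside this block. It is a quantitative statement in the spirit of Green's hyperplane restriction theorem [25].

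### 4.2. Exact error at polynomial width

**Theorem 4.3 (Limiting error).** *Fix $f\in C[-1,1]$ and an integer $k\ge0$. Let $p\to\infty$ with $d=d(p)$.*

1. *If $d\ge p^{k+1}(\log p)^{4k+2}$, then $\limsup e^+_{p,d}(f)\le E_k(f)$.*
2. *If $k$ is even and $d=o(p^{k+2})$, then $\liminf e_{p,d}(f)\ge E_k(f)$.*

*In particular, if $k$ is even and $d=\lfloor p^\kappa\rfloor$ with $k+1<\kappa<k+2$, then*
$$\lim e_{p,d}(f)=\lim e^+_{p,d}(f)=E_k(f).$$

The optimal error thus has plateaus on which polynomially more neurons bring no asymptotic gain. For example, $E_2(x_+)=1/16$, so the optimal Frobenius error for $X_+$ is $(1/16+o(1))\sqrt p$ for every $3<\kappa<4$. For odd $f$, such as soft-thresholding of eigenvalues, $E_{k-1}(f)=E_k(f)$ for even $k\ge2$. The limit is then $E_k(f)$ throughout $k<\kappa<k+2$, which determines it for every $\kappa>0$ other than the even integers.

Bernstein's theorem gives $2kE_k(x_+)\to\beta=0.2801\ldots$ [26, 27]. Consequently, the exponent $\kappa$ needed to approximate $X_+$ with a fixed normalized error $\delta$ is asymptotic to $\beta/(2\delta)$ as $\delta\to0$.

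### 4.3. Width of the proximal operators

Let $d_{\rm cov}$ and $d_{\rm prec}$ be the least widths that approximate (1) and (2) with Frobenius error at most $\delta$ on $\{X\in\mathbb S^p:\|X\|_2\le M\}$. This is the error criterion of [5, Section 4.3].

**Assumption 1.** The numbers $t,M>0$ are fixed and $\|X_0\|_2\le M/2$. In the precision problem, $\epsilon$ is small enough that $\epsilon-t/\epsilon\le-3M/2$.

**Theorem 4.4 (Optimal width).** *Under Assumption 1, fix $a\ge1$ and $\gamma\in(0,1)$, and put $\nu=\sqrt p/\delta$. For all sufficiently large $p$ and $\nu$,*
$$\log d_{\rm cov}\asymp\begin{cases}\nu\log p,&\nu\le p^{1-\gamma},\\ p\log\nu,&\nu\ge p^{1+\gamma},\end{cases}\qquad\qquad \log d_{\rm prec}\asymp\log\nu\,\log p\quad(\nu\le p^a).$$
*The constants and thresholds depend only on $t,M,a,\gamma$. The same statements hold for ReLU networks.*

For constant $\delta$, the two widths are $p^{\Theta(\sqrt p)}$ and $p^{\Theta(\log p)}$. Neither is polynomial, and the covariance step is much harder, although each step costs one eigendecomposition. When $\nu=p^{1+o(1)}$, monotonicity in $\delta$ gives $\log d_{\rm cov}=p^{1+o(1)}$. We do not determine the exact order in that range.

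The obstruction is due to having only one hidden layer. For comparison, we record a routine consequence of the Newton–Schulz iteration and Yarotsky's multiplication network [28], along the lines of [16].

**Proposition 4.1.** *For $p\ge2$ and $\delta\in(0,1)$, a deep ReLU network with $O(\log^2(p/\delta))$ layers of $O(p^3)$ neurons approximates $X_+$ on $\mathbb B_p$ with Frobenius error at most $\delta$.*

## 5. Conclusion

We related the width needed for a matrix function to the polynomial approximation of one scalar function. The effective dimension of the problem is of order $p$ rather than $p^2$. Nevertheless, a single hidden layer of polynomial width does asymptotically no better than a matrix polynomial of bounded degree. These statements concern uniform approximation, and they do not rule out small networks trained on a narrow family of inputs.

Three questions remain. The first is the exact order of $\log d$ when $k=p^{1+o(1)}$. The second is the limiting error for general $f$ when $k<\kappa<k+1$ with $k\ge2$ even. The third concerns the entrywise step sizes allowed in [5]. Our lower bounds apply to that class because it contains scalar steps, but our upper bounds do not extend to it.

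## Appendix A. Proofs for Results

Tensors carry the Euclidean norm $\|\cdot\|$. Constants $c,C$ may change from line to line.

### A.1. Proof of Theorem 4.1

For $F:\mathbb B_p\to\mathbb R$, let $\|F\|_{\mathcal A}$ be the infimum of $\int(1+\|A\|_F)^2\,d|\mu|(A)$ over complex measures with $F(X)=\int e^{i\langle A,X\rangle}d\mu(A)$ on $\mathbb B_p$. This quantity is subadditive and, by convolution of measures, submultiplicative. If $A$ has nuclear norm at most 1, then $|\langle A,X\rangle|\le1$ on $\mathbb B_p$, and
$$\|g(\langle A,\cdot\rangle)\|_{\mathcal A}\le C\|g\|_{C^3[-1,1]}. \tag{A.1}$$
To see this, extend $g$ to a $C^3$ function supported in $[-2,2]$, and apply Cauchy–Schwarz and Plancherel to its Fourier transform.

**Lemma A.1** (cf. [22, 23]). *A scalar-valued ReLU network with $d_0$ neurons approximates $F$ on $\mathbb B_p$ with uniform error at most $Cp\|F\|_{\mathcal A}/\sqrt{d_0}$.*

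*Proof.* For $|s|\le\sqrt p$, Taylor's formula gives
$$e^{i\omega s}=e^{-i\omega\sqrt p}\big(1+i\omega(s+\sqrt p)_+\big)-\omega^2\int_{-\sqrt p}^{\sqrt p}e^{i\omega b}(s-b)_+\,db.$$
Hence $F(X)=\text{const}+V\,\mathbb E[\varsigma(\langle A,X\rangle-b)_+]$, where $V\le3\sqrt p\|F\|_{\mathcal A}$ and the random triple satisfies $\varsigma=\pm1$, $\|A\|_F=1$ and $|b|\le\sqrt p$. Replace the expectation by an average of $d_0$ independent samples. By symmetrization and Rademacher contraction, the expected uniform error is at most
$$\frac{4V}{d_0}\,\mathbb E\sup_{X\in\mathbb B_p}\Big|\sum_i\pm(\langle A_i,X\rangle-b_i)\Big|\le8V\sqrt{p/d_0},$$
where the signs are independent and uniform. ∎

*Proof of Theorem 4.1.* Normalize $\|f\|_\infty=1$. If $d<p^2$, the zero network suffices. Otherwise, let $q$ be a best approximation of degree at most $k$, so that $\|q\|_\infty\le2$. By Lemma A.1 with $d_0=\lfloor d/p^2\rfloor$, it suffices to show that each entry of $q(X)$ has $\mathcal A$-norm at most $(p+k)^{C\min\{p,k\}}$. We use Markov's inequality $\|g^{(j)}\|_\infty\le(\deg g)^{2j}\|g\|_\infty$ for polynomials on $[-1,1]$.

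Suppose $k\le p$. The coefficient of $x^j$ in $q$ is at most $2k^{2j}$ in absolute value. An entry of $X^j$ is a sum of at most $p^j$ products of $j$ entries of $X$. By (A.1), the norm is at most $\sum_{j\le k}2k^{2j}(Cp)^j\le(p+k)^{Ck}$.

Suppose $k>p$, and let $z$ be uniform on the unit sphere of $\mathbb C^p$. We claim that
$$q(X)=\frac1{(p-1)!}\,\mathbb E\left[\frac{d^{p-1}}{ds^{p-1}}\Big(q(s)\operatorname{adj}(sI-X)\Big)\Big|_{s=z^*Xz}\right]. \tag{A.2}$$
By continuity, assume that $X$ has distinct eigenvalues $\lambda_i$, with spectral projections $P_i$. Then $\operatorname{adj}(\lambda_iI-X)=\prod_{l\ne i}(\lambda_i-\lambda_l)P_i$. The divided difference of $q(s)\operatorname{adj}(sI-X)$ at $\lambda_1,\dots,\lambda_p$ is therefore $\sum_iq(\lambda_i)P_i=q(X)$. The vector $(z^*P_iz)_i$ is uniform on the simplex, so (A.2) is the Hermite–Genocchi formula for this divided difference.

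An entry of the adjugate is a signed sum of at most $2^p(p-1)!$ terms. Each is a power $s^j$, $j<p$, times at most $p-1$ entries of $X$. Also, $z^*Xz=\langle\operatorname{Re}zz^*,X\rangle$, and $\operatorname{Re}zz^*$ has nuclear norm 1. Apply (A.1) to $(s^jq(s))^{(p-1)}$, using Markov's inequality. Each entry of (A.2) then has norm at most $C^p(p+k)^{2(p+2)}\le(p+k)^{Cp}$. ∎

### A.2. Proof of Theorem 4.2

We use three standard facts.

**(F1) Duality.** By the alternation theorem [29], there are a finitely supported probability measure $\mu$ on $[-1,1]$ and signs $\varsigma(x)=\pm1$ such that $\int\varsigma f\,d\mu=E_k(f)$ and $\int\varsigma q\,d\mu=0$ whenever $\deg q\le k$. Hence $|\int\varsigma g\,d\mu|\le E_k(g)$ for every continuous $g$.

**(F2) Jackson's inequality** [29, Chapter 4]. If $1\le m\le k/2$ and $g\in C^m[-1,1]$, then
$$E_k(g)\le\frac{(\pi/2)^m\|g^{(m)}\|_\infty}{(k+1)k\cdots(k-m+2)}\le\Big(\frac\pi k\Big)^m\|g^{(m)}\|_\infty.$$

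**(F3) Approximate eigenvectors.** If $f$ is 1-Lipschitz and $\|w\|=1$, expansion in an eigenbasis of $X$ gives $|w^\top f(X)w-f(\theta)|\le\|Xw-\theta w\|$.

A network is uncontrolled outside $\mathbb B_p$, so our smoothing kernel must have compact support.

**Lemma A.2 (Smoothing).** *Let $n\ge2$, $m\ge1$ and $K=C_1(n+m\log(nm))$, with $C_1$ a large absolute constant. There is a smooth probability density $\phi$ on $\mathbb R^{n\times n}$, supported in $\{\|G\|_2\le1\}$, such that every continuous $F$ with values in a Euclidean space satisfies*
$$\Big\|\int D^j\phi(G)\otimes F(G)\,dG\Big\|\le4(Kj)^{j/2}\sup_{\|G\|_2\le1}\|F(G)\|,\qquad1\le j\le m.$$

*Proof.* Let $\varphi$ be the standard Gaussian density and $\varrho=\sqrt K/3\ge4\sqrt n$. The Gaussian bound $\Pr(\|G\|_2>2\sqrt n+s)\le e^{-s^2/2}$ [30] shows that $\{\|G\|_2>\varrho\}$ has Gaussian measure at most $e^{-\varrho^2/8}$.

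Let $\psi$ be the convolution of $m$ copies of a smooth product density supported in $[-\frac1{nm},\frac1{nm}]^{n\times n}$, obtained by rescaling a fixed univariate bump. Then $\psi$ is supported in the spectral unit ball, and $\|\partial^\alpha\psi\|_{L^1}\le(Cnm)^{|\alpha|}$ for $|\alpha|\le m$. Put $\chi=\psi*\mathbf 1_{\{\|G\|_2\le2\varrho\}}$. This cutoff equals 1 for $\|G\|_2\le\varrho$ and vanishes for $\|G\|_2>3\varrho$.

Suppose $\|F\|\le1$ on the support of $\chi$. The Hermite polynomials $\partial^\alpha\varphi/(\sqrt{\alpha!}\,\varphi)$ are orthonormal in $L^2(\varphi)$, and each $\alpha$ with $|\alpha|=j$ occurs $j!/\alpha!$ times in $D^j$. Bessel's inequality gives $\|\int\chi D^j\varphi\otimes F\|\le\sqrt{j!}$.

Each of the $n^{2j}$ coordinates of $D^j(\chi\varphi)-\chi D^j\varphi$ is a sum of at most $2^j$ Leibniz terms, all vanishing for $\|G\|_2<\varrho$. By Cauchy–Schwarz, their total contribution has norm at most
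$$(2n)^j(Cnm)^j\sqrt{j!}\,e^{-\varrho^2/16}\le\sqrt{j!}.$$
Finally, $\int\chi\varphi\ge1/2$. Normalize $\chi\varphi$ and shrink its support by the factor $3\varrho=\sqrt K$. ∎

We apply the lemma as follows. Let $\mathcal M$ be a network between Euclidean spaces, with directions $A_i$ and output vectors $B_i$. Let $L$ map $\mathbb R^{n\times n}$ linearly onto its input space, and set $\overline{\mathcal M}(Y)=\mathbb E\,\mathcal M(Y+LG)$ with $G\sim\phi$. This is a network with the same $A_i,B_i$ and smooth activations. Thus, for $1\le j\le m$,
$$D^j\overline{\mathcal M}(Y)\in\operatorname{span}\{A_i^{\otimes j}\otimes B_i:i\le d\}. \tag{A.3}$$
Moving the derivatives onto $\phi$ gives
$$\|D^j\overline{\mathcal M}(Y)\,L^{\otimes j}\|\le4(Kj)^{j/2}\sup_{\|G\|_2\le1}\|\mathcal M(Y+LG)\|, \tag{A.4}$$
where $L$ is applied in each input slot.

In the next two lemmas, $u,v$ are independent uniform unit vectors in $\mathbb R^N$, and $A_1,\dots,A_d\in\mathbb R^{N\times N}$ are fixed. Let $\Pi_j$ be the orthogonal projection onto $W_j=\operatorname{span}\{A_i^{\otimes j}:i\le d\}$.

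**Lemma A.3 (Rank-one directions).** *If $T\in(\mathbb R^{N\times N})^{\otimes j}$ is a sum of at most $d$ tensor products of $j$ matrices, then*
$$|\mathbb E\langle T,(uv^\top)^{\otimes j}\rangle|\le\sqrt d\,(j/N)^j\|T\|.$$
*Moreover, $\mathbb E\|\Pi_j(uv^\top)^{\otimes j}\|^2\le d^2(2j/N)^{2j}$.*

*Proof.* The first expectation vanishes for odd $j$. For even $j$, the tensor $\mathbb Eu^{\otimes j}$ is the sum of the Kronecker-delta tensors of all perfect matchings of $\{1,\dots,j\}$, divided by $N(N+2)\cdots(N+j-2)$. The expectation is therefore a sum of at most $j^j$ contractions of $T$, each with coefficient at most $N^{-j}$. In each contraction, one matching pairs the row indices and another pairs the column indices.

The union of two perfect matchings consists of even cycles. We can thus split the $j$ slots into two halves so that every matched pair crosses the split. Flattening $T$ along this split gives a square matrix $T^\flat$ of rank at most $d$. The contraction equals $\operatorname{Tr}(T^\flat O)$ for a permutation matrix $O$. Its absolute value is at most the nuclear norm of $T^\flat$, hence at most $\sqrt d\|T\|$.

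For a unit tensor $T\in W_j$, apply the first bound to $T\otimes T$, which is a sum of at most $d^2$ products. This gives $\mathbb E\langle T,(uv^\top)^{\otimes j}\rangle^2\le d(2j/N)^{2j}$. Sum over an orthonormal basis of $W_j$. ∎

**Lemma A.4 (Restriction).** *Let $1\le J\le m$, $0<\tau,\eta\le1$ and $\ell=\lfloor(N-1)/2\rfloor$. Define $\mathcal L_uA=(I-(1-\eta)uu^\top)A$. With probability at least*
$$1-md(1+\tau^2)^m\binom{J+\ell}{\ell}^{-1/2},$$
*every $T\in W_m$ satisfies $\|T\|\le(2/\tau)^m\eta^{-J}\|\mathcal L_u^{\otimes m}T\|$.*

*Proof.* Let $QA=uu^\top A$ and $P=I-Q$, so that $\mathcal L_u=P+\eta Q$. Let $\omega_j$ be the operator norm of $Q^{\otimes j}\Pi_j$. Then
$$\mathbb E\omega_j^2\le\operatorname{Tr}(\Pi_j\,\mathbb EQ^{\otimes j})\le d\,\|\mathbb E(uu^\top)^{\otimes j}\|_{\rm op}\le d\,\big(\mathbb E\langle u,v\rangle^{2j}\big)^{1/2}.$$
The last step bounds the operator norm by the Frobenius norm. Furthermore,
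$$\mathbb E\langle u,v\rangle^{2j}=\prod_{i=1}^j\frac{2i-1}{N+2i-2}\le\prod_{i=1}^j\frac i{i+\ell}=\binom{j+\ell}{\ell}^{-1}.$$
By Markov's inequality and a union bound, with the stated probability,
$$\omega_j^2(1+\tau^2)^m<1\qquad\text{for all }J\le j\le m. \tag{A.5}$$

Assume (A.5), take $0\ne T\in W_m$, and put $y_j=\|(Q^{\otimes j}\otimes P^{\otimes(m-j)})T\|$. The tensor $(I^{\otimes j}\otimes P^{\otimes(m-j)})T$ lies in $W_j\otimes(\mathbb R^{N\times N})^{\otimes(m-j)}$. By symmetry of $T$, its squared norm is $\sum_{l\le j}\binom jly_l^2$. Hence
$$y_j^2\le\omega_j^2\sum_{l\le j}\binom jly_l^2.$$
Choose $j\in\{0,\dots,m\}$ maximizing $\tau^jy_j$. Then $y_j>0$ and $y_l\le\tau^{j-l}y_j$ for all $l$. If $j\ge J$, the last display gives $1\le\omega_j^2(1+\tau^2)^j$, contradicting (A.5). Thus $j<J$, and
$$\|T\|^2=\sum_l\binom mly_l^2\le2^m\tau^{-2m}y_j^2,\qquad\|\mathcal L_u^{\otimes m}T\|\ge\eta^jy_j\ge\eta^Jy_j.\qquad∎$$

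*Proof of Theorem 4.2.* We may assume $f(0)=0$. Let $\mathcal N$ have normalized uniform error $e_*$. We may assume $e_*\le1$, so that $\|\mathcal N\|_F\le2\sqrt p$ on $\mathbb B_p$. Put
$$n=\lfloor p/2\rfloor,\quad r=\lfloor n/2\rfloor,\quad N=n-r+1,\quad\eta=(p+k)^{-a}.$$
For large $p$, both $r/2$ and $\ell=\lfloor(N-1)/2\rfloor$ are at least $p/9$.

**Step 1: Parameters.** Set
$$m=\begin{cases}\lfloor k/2\rfloor,&k\le p^{1-\gamma},\\ \lceil p(k/p)^{1/4}\rceil,&k\ge p^{1+\gamma},\end{cases}\qquad J=\Big\lfloor\frac{\gamma m}{40a}\Big\rfloor,\qquad\tau^2=\min\{1,p/m\}.$$
Let $\zeta=\min\{1,2d(2m/N)^m\}$, and take $K$ from Lemma A.2. For large $k_0,p_0$, we have $m\le k/2$ and $J\ge\gamma m/(80a)$. We claim that, if $c$ is also small enough,
$$\Gamma:=md\,e^{\min\{m,p\}}\binom{J+\ell}{\ell}^{-1/2}\le\frac18,\qquad\Delta:=8\sqrt p\,\eta^{-2J}\zeta\Big(\frac{4\pi\sqrt{Km}}{\tau^2k}\Big)^m\le\eta. \tag{A.6}$$

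Suppose $k\le p^{1-\gamma}$. Then $\tau=1$, $K\le Cp$, $\eta\ge p^{-2a}$ and $d\le p^{6cm}$. Also $\binom{J+\ell}\ell\ge(\ell/J)^J\ge p^{\gamma J/2}$. Therefore
$$\Gamma\le me^md\,p^{-\gamma^2m/(320a)},\qquad\Delta\le16\sqrt p\,d\,p^{\gamma m/10}\big(C\sqrt{m/p}\big)^m\le16\sqrt p\,d\,p^{-\gamma m/5}.$$

Suppose $k\ge p^{1+\gamma}$. Then $k/p\ge k^{\gamma/2}$, $m\ge p$, $K\le Cm\log k$, $\eta\ge k^{-2a}$ and $d\le k^{2cp}$. For large $p$, we have $\binom{J+\ell}\ell\ge(J/\ell)^\ell\ge k^{\gamma\ell/9}$ and
$$\frac{4\pi\sqrt{Km}}{\tau^2k}\le\frac{Cm^2\sqrt{\log k}}{pk}\le C\sqrt{\frac{p\log k}k}\le k^{-\gamma/5}.$$
Therefore
$$\Gamma\le ke^pd\,k^{-\gamma p/162},\qquad\Delta\le8\sqrt p\,k^{-\gamma m/10}.$$
In both cases, (A.6) follows by choosing $c$ small and then $k_0,p_0$ large.

**Step 2: Test matrices.** For $Z\in\mathbb R^{n\times n}$, let
$$\iota(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},$$
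padded with a zero row and column if $p$ is odd. Let $U,V$ be independent Haar orthogonal $n\times n$ matrices with columns $u_j,v_j$. The vectors $w_j=(u_j,v_j)/\sqrt2$, padded in the same way, are orthonormal.

For $\theta\in[-1,1]^r$, let $D_\theta=\operatorname{diag}(\theta,0)\in\mathbb R^{n\times n}$. For $G\sim\phi$, let $G_0$ be obtained by zeroing the first $r$ rows and columns of $G$. Define
$$X=\iota\Big(U\big[(1-\eta)(D_\theta+G_0)+\eta G\big]V^\top\Big).$$
Both $D_\theta+G_0$ and $G$ have spectral norm at most 1, so $X\in\mathbb B_p$. Moreover, $X$ is within spectral distance $2\eta$ of $\iota(U(D_\theta+G_0)V^\top)$, which has eigenpairs $(\theta_j,w_j)$ for $j\le r$. By (F3),
$$|w_j^\top f(X)w_j-f(\theta_j)|\le2\eta. \tag{A.7}$$
Put $g_j(\theta)=\mathbb E_G\,w_j^\top\mathcal N(X)w_j$.

**Step 3: The function $g_j$ is almost polynomial in $\theta_j$.** Fix $j\le r$ and condition on $u_i,v_i$ for $i\le r$, $i\ne j$. Let $\mathcal U,\mathcal V$ be the orthogonal complements of these two families. They have dimension $N$, and $u=u_j$, $v=v_j$ are independent uniform unit vectors in them. Restrict the $d$ directions of $\mathcal N\circ\iota$ to $\mathcal U\otimes\mathcal V$, and form $W_m$ from these restrictions. The conditioning fixes $W_m$.

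Apply Lemma A.4 to $u$. Then apply it on the right to $v$, with the directions transformed by $\mathcal L_u$. Also apply Markov's inequality to the second bound of Lemma A.3. By (A.6), with probability at least $1-\frac18-\frac18-\frac14=\frac12$,
$$|\langle T,(uv^\top)^{\otimes m}\rangle|\le\zeta\|T\|\le\zeta(2/\tau)^{2m}\eta^{-2J}\|\mathcal L^{\otimes m}T\|\quad\text{for all }T\in W_m, \tag{A.8}$$
where $\mathcal LA=(I-(1-\eta)uu^\top)A(I-(1-\eta)vv^\top)$. Call $j$ *good* if (A.8) holds. Fix $U,V$ for which at least $r/2$ indices are good.

For a good $j$, apply (A.3) and (A.4) with
$$\mathcal M(Z)=w_j^\top\mathcal N(\iota(Z))w_j,\qquad LG=U[(1-\eta)G_0+\eta G]V^\top,\qquad Y=(1-\eta)UD_\theta V^\top.$$
Let $T\in W_m$ be the restriction of $D^m\overline{\mathcal M}(Y)$ to $\mathcal U\otimes\mathcal V$. In the bases given by $U,V$, the map $L$ multiplies coordinates in $u^\perp\otimes v^\perp$ by 1 and the other coordinates of $\mathcal U\otimes\mathcal V$ by $\eta$. The map $\mathcal L$ has the same multipliers, except for the smaller value $\eta^2$ on $uv^\top$. Hence
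$$\|\mathcal L^{\otimes m}T\|\le8\sqrt p\,(Km)^{m/2}.$$
We have $\partial_{\theta_j}^mg_j=(1-\eta)^m\langle T,(uv^\top)^{\otimes m}\rangle$. Combining (A.8), (F2) and (A.6) gives
$$E_k(\theta_j\mapsto g_j(\theta))\le\Delta\le\eta$$
for every value of the other coordinates of $\theta$.

**Step 4: Summing the errors.** Draw the $\theta_j$ independently from the measure $\mu$ in (F1). By (A.7) and Step 3, every good $j$ satisfies
$$\mathbb E\big[\varsigma(\theta_j)\,w_j^\top(f(X)-\mathcal N(X))w_j\big]\ge E_k(f)-3\eta.$$
Since the $w_j$ are orthonormal,
$$pe_*^2\ge\mathbb E\|f(X)-\mathcal N(X)\|_F^2\ge\frac p9\,(E_k(f)-3\eta)_+^2.$$
Thus $e_*\ge E_k(f)/3-\eta$. ∎

### A.3. Proof of Theorem 4.3

*Proof of part 1.* Constants may depend on $k$. The constant term of a polynomial needs no neurons. It therefore suffices to approximate each $X^j$, $1\le j\le k$, with Frobenius error $o(\sqrt p)$ using at most $d/k$ neurons.

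Let $z_0,\dots,z_j$ be independent and uniform in $\{\pm1\}^p$. Let $A$ be the symmetric part of $p^{-1/2}\sum_{l=1}^jz_{l-1}z_l^\top$. Then
$$\mathbb E\big[\langle A,X\rangle^jz_0z_j^\top\big]=j!\,p^{-j/2}X^j. \tag{A.9}$$
Indeed, the symmetries $z_l\mapsto-z_l$ eliminate every monomial in which some factor $z_{l-1}^\top Xz_l$ has an even exponent. Only the product of all $j$ factors remains, and $\mathbb Ez_lz_l^\top=I$.

By the Hanson–Wright inequality [31], $z_0^\top Yz_1$ has sub-exponential norm at most $C\|Y\|_F$. In particular, $\langle A,X\rangle$ has bounded sub-exponential norm, uniformly on $\mathbb B_p$.

Put $R=\log^2p$ and $\rho(s)=s_+-(s-1)_+$. Let $\psi$ be the polynomial of degree $j-1$ with $\int_{s-1}^s\psi=js^{j-1}$. The function $s\mapsto\int_{-R-1}^R\psi(b)\rho(s-b)\,db$ is bounded by $CR^j$, and on $[-R,R]$ it differs from $s^j$ by a constant. Take $b$ uniform on $[-R-1,R]$ and define the random two-neuron network
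$$\Xi(X)=\frac{p^{j/2}}{j!}(2R+1)\,\psi(b)\,\rho(\langle A,X\rangle-b)\,z_0z_j^\top.$$
We have $\mathbb Ez_0z_j^\top=0$ and $\Pr(|\langle A,X\rangle|>R)\le2e^{-cR}$. Hence (A.9) and Cauchy–Schwarz give $\|\mathbb E\Xi(X)-X^j\|_F=o(1)$ uniformly on $\mathbb B_p$.

For $\|Y\|_F=1$, the variable $\langle\Xi(X),Y\rangle$ has sub-exponential norm at most $Cp^{j/2}R^j$. Take a $1/2$-net of these $Y$ and a $p^{-j-2}$-net of $\mathbb B_p$, both in Frobenius norm. Their product has log-cardinality $O(p^2\log p)$. Bernstein's inequality [31] and a union bound give an average of $d'=\lfloor d/(2k)\rfloor$ samples of $\Xi$ whose Frobenius deviation from $\mathbb E\Xi$ on the net is at most
$$Cp^{j/2}R^j\sqrt{p^2\log p/d'}=o(\sqrt p).$$
Each sample has Lipschitz constant at most $Cp^{(j+3)/2}R^j$, so the bound extends to $\mathbb B_p$. Symmetrizing the output completes the proof. ∎

*Proof of part 2.* Both $e_{p,d}$ and $E_k$ are positively homogeneous, 1-Lipschitz in $f$ for the uniform norm, and unchanged by adding constants. We may thus assume that $f$ is 1-Lipschitz and $f(0)=0$. Let $\mathcal N$ have normalized error $e_*$, where again we may assume $e_*\le1$. Fix $\eta\in(0,1)$, and put
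$$r=\lceil(1-\eta)p\rceil,\qquad N=\lfloor(p-r)/2\rfloor,\qquad m=2k+5.$$
Constants may now depend on $f,k,\eta$. In particular, $N\asymp p$.

Take $\mu,\varsigma$ from (F1), and let $\mu'=(1-\eta)\mu+\eta\check\mu$, where $\check\mu$ is the reflection of $\mu$ about zero. Independently draw $\theta_1,\dots,\theta_r$ from $\mu'$, a uniform orthonormal family $w_1,\dots,w_r$ in $\mathbb R^p$, and $G\sim\phi$ from Lemma A.2 with $n=p$. Set
$$Y=\sum_{i\le r}\theta_iw_iw_i^\top,\qquad X=(1-\eta)Y+\eta\frac{G+G^\top}2\in\mathbb B_p,\qquad\overline{\mathcal N}(Y)=\mathbb E_G\,\mathcal N(X).$$
By (A.4), $\|D^j\overline{\mathcal N}\|=O(p^{(j+1)/2})$ on $\mathbb B_p$ for $1\le j\le m$. With $Y_0=\sum_{i\ge3}\theta_iw_iw_i^\top$ and $H=w_1w_1^\top-w_2w_2^\top$, define
$$g(s)=\mathbb E\,w_1^\top\overline{\mathcal N}(Y_0+sH)w_1,\qquad|s|\le1.$$

**Step 1: $E_k(g)\to0$.** Given $w_3,\dots,w_r$, choose a uniform pair of mutually orthogonal $N$-dimensional subspaces $\mathcal U,\mathcal V$ in their orthogonal complement. Choose independent uniform unit vectors $u\in\mathcal U$ and $v\in\mathcal V$. The pair $w_{1,2}=(u\pm v)/\sqrt2$ has the required law, and
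$$H=uv^\top+vu^\top,\qquad w_1w_1^\top=\tfrac12(uu^\top+vv^\top+H).$$
Condition on $Y_0,\mathcal U,\mathcal V$. The tensor $T_j=D^j\overline{\mathcal N}(Y_0)$ is now fixed, and by (A.3) it is a sum of at most $d$ products. The derivative $g^{(j)}(0)$ is an average of the quantities
$$\mathbb E_{u,v}\langle T_j,H^{\otimes j}\otimes w_1w_1^\top\rangle.$$
For symmetric $A$, the pairing $\langle A,H\rangle=2\langle A,uv^\top\rangle$ involves only the $\mathcal U\times\mathcal V$ block. Passing to blocks increases neither the norm nor the number of products.

For odd $j$, the symmetry $u\mapsto-u$ leaves only the term $H/2$ of $w_1w_1^\top$. Lemma A.3 at order $j+1$ gives
$$|g^{(j)}(0)|=O\big(\sqrt d\,N^{-j-1}p^{(j+1)/2}\big)=O\big(\sqrt{d/p^{j+1}}\big).$$

For even $j$, only $uu^\top$ and $vv^\top$ contribute. For a matrix $B$ on $\mathcal U$, we have $u^\top Bu=\langle\widetilde B,(uv^\top)^{\otimes2}\rangle$, where $\widetilde B$ represents the bilinear form $(Z,Z')\mapsto\operatorname{Tr}(Z^\top BZ')$. This tensor is a sum of at most $N^2$ products, and $B\mapsto\widetilde B$ is $\sqrt N$ times a linear isometry. The term $vv^\top$ is treated in the same way. Lemma A.3 at order $j+2$ gives
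$$|g^{(j)}(0)|=O\big(\sqrt{dN^2}\,N^{-j-2}\sqrt N\,p^{(j+1)/2}\big)=O\big(\sqrt{d/p^j}\big).$$
Since $k$ is even and $d=o(p^{k+2})$, both bounds tend to zero for $k<j<m$.

For the remainder, contract the output slot of $D^m\overline{\mathcal N}(Y_0+sH)$ with $w_1w_1^\top$, and pass to $\mathcal U\times\mathcal V$ blocks. The resulting tensor depends on $u,v,s$. However, it lies in the fixed space $W_m$ formed from the blocks of the $A_i$, and it has norm $O(p^{(m+1)/2})$. The second bound of Lemma A.3 gives
$$\|g^{(m)}\|_\infty=O\big(p^{(m+1)/2}dN^{-m}\big)=O(d/p^{k+2})\to0.$$
Taylor's theorem at zero now shows that $E_k(g)\to0$.

**Step 2: Removing the paired eigenvalue.** Let $\Phi(\theta)=\mathbb E[w_1^\top\mathcal N(X)w_1\mid\theta]$. Exchangeability of the pairs $(\theta_i,w_i)$ gives $\mathbb E\Phi^2\le\mathbb E\|\mathcal N(X)\|_F^2/r\le4p/r$.

Fix an atom $x$ of $\mu$. Conditionally on $\theta_1=x$, the function $\Phi$ is symmetric in $\theta_2,\dots,\theta_r$ and has second moment $O(1)$. Its centered conditional expectations given each single $\theta_i$, $i\ge2$, are its projections onto mutually orthogonal subspaces. They have equal variances, each of which is therefore $O(1/p)$. As $-x$ is an atom of $\mu'$,
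$$g(x)=\mathbb E[\Phi\mid\theta_1=x,\theta_2=-x]=\mathbb E[\Phi\mid\theta_1=x]+O(p^{-1/2}).$$

**Step 3: Conclusion.** Put $\xi=w_1^\top(f(X)-\mathcal N(X))w_1$. Exchangeability gives $\mathbb E\xi^2\le pe_*^2/r$. Using (F1), (F3), Steps 1 and 2, and $\mu\le\mu'/(1-\eta)$, we obtain
$$E_k(f)-2\eta-o(1)\le\int\varsigma(x)\,\mathbb E[\xi\mid\theta_1=x]\,d\mu(x)\le\frac{\mathbb E|\xi|}{1-\eta}\le\frac{e_*}{(1-\eta)^{3/2}}.$$
The $o(1)$ term is uniform over the networks considered. Let $p\to\infty$ and then $\eta\to0$. ∎

### A.4. Proof of Theorem 4.4

The domain contains $X_0+(M/2)\mathbb B_p$ and is contained in $X_0+(3M/2)\mathbb B_p$. We use the first ball for lower bounds and the second for upper bounds. Translations and dilations of the input and output preserve width and the ReLU property. By (1) and (2), the task on a ball of radius $R$ is therefore to reach normalized error a fixed multiple of $1/\nu$ for
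$$f(x)=x_+\qquad\text{or}\qquad f(x)=\tfrac12\big(x+\sqrt{x^2+b^2}\big),\quad b=2\sqrt t/R.$$
Both functions are 1-Lipschitz.

For $x_+$, Bernstein's theorem [26] gives $E_k(f)\asymp1/k$. Theorem 4.1 with $k=\lceil C\nu\rceil$ yields $\log d_{\rm cov}\le C'\min\{p,\nu\}\log(p+\nu)$. Theorem 4.2 with $k=\lfloor c\nu\rfloor$, exponent 2 and parameter $\gamma/2$ gives the matching lower bound in both ranges.

The second function is analytic near $[-1,1]$, so $E_k(f)\le Ce^{-ck}$. Conversely, for $k\ge1$, the number $2E_{2k}(f)$ is the degree-$k$ approximation error of $y\mapsto\sqrt{y+b^2}$ on $[0,1]$. The $(k+1)$st derivative of this function has modulus at least $\frac14(k-1)!(1+b^2)^{-k-1/2}$. Taking its $(k+1)$st finite difference with step $1/(k+1)$ gives
$$2^{k+2}E_{2k}(f)\ge\frac{(k-1)!}{4(k+1)^{k+1}(1+b^2)^{k+1/2}}.$$
Thus $E_k(f)\ge E_{2k}(f)\ge e^{-Ck}$.

Theorem 4.1 with $k=\lceil C\log\nu\rceil$ gives the upper bound on $d_{\rm prec}$. For the lower bound, choose $k=\lfloor c\log\nu\rfloor$ so that $E_k(f)\ge\nu^{-1/2}$. By Theorem 4.2, networks of width at most $p^{c'k}$ have normalized error at least
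$$\tfrac13\nu^{-1/2}-p^{-a}\ge\tfrac13\nu^{-1/2}-\nu^{-1}.$$
For large $\nu$, this exceeds any fixed multiple of $1/\nu$. ∎

### A.5. Proof of Proposition 4.1

The odd polynomial $\varphi(x)=(3x-x^3)/2$ maps $[0,1]$ into itself. It satisfies $\varphi(x)\ge11x/8$ on $[0,1/2]$ and $1-\varphi(x)\le\frac34(1-x)$ on $[1/2,1]$. For some $T=O(\log(p/\delta))$, its $T$th iterate therefore satisfies
$$\big|x_+-\tfrac12x\big(1+\varphi^{\circ T}(x)\big)\big|\le\frac\delta{2\sqrt p},\qquad|x|\le1.$$
Evaluating this expression at $X$ takes $2T+1$ matrix products. The map $X\mapsto\varphi(X)$ is 8-Lipschitz in spectral norm on $\{\|X\|_2\le2\}$. It therefore suffices to compute each scalar product with accuracy $c\delta8^{-T}p^{-3}$. On a bounded range, a ReLU network of constant width and depth $O(\log(1/\alpha))$ multiplies two numbers with accuracy $\alpha$ [28]. Use $p^3$ copies in parallel for each matrix product. ∎
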